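# Counting the Deadlocks of Prediction-Correction Safety Filters Among Spherical Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many stable equilibria are created when a control barrier function (CBF) quadratic program is replaced by its logarithmic barrier approximation and tracked by continuous prediction-correction dynamics. The setting is a single integrator in $\mathbb R^n$, $n\ge2$, with proportional nominal feedback, $p$ disjoint balls, distance CBFs, and a constant barrier parameter $c$. Under the exact program, only the target is asymptotically stable. The approximate closed loop is shown to be governed by an artificial potential, which for planar point obstacles is that of a gravitational lens. For equal radii, at most $C_n\,p\log^n(2/\lambda)$ equilibria attract at a normalized rate of at least $\lambda$, whatever the radius, the gaps, and $c$. Unequal radii add at most a factor $p$ inside the logarithm. At a fixed small rate, the order $p$ is attained for $n\le5$. The dependence on $\lambda$ cannot be dropped for $n\ge3$: suitable small equal balls create at least of order $p^{n/2}$ stable equilibria for even $n$, and $p^{n/2-1/6}$ for odd $n$. Finally, for a fixed common radius, with clearance at the target and, in the plane, between obstacles, the barrier parameter that guarantees a unique stable equilibrium has the exact order $p^{1-1/n}$.

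## I. Introduction

A safety filter changes a nominal input as little as possible while keeping the state in a safe set. In the control barrier function (CBF) method, this is done by a quadratic program (CBF-QP) [2]. To avoid solving it repeatedly, Wang et al. [1] move its $p$ constraints into a logarithmic barrier with parameter $c$ and track the minimizer by prediction-correction dynamics [3]. They recommend a bounded $c$ for implementation, and in their obstacle avoidance example every obstacle contributes a barrier term. The loss is measured by the classical bound $p/c$ on the instantaneous cost [4].

That bound does not say where the vehicle stops. Undesired equilibria of exact CBF programs have been studied in detail [5]–[7]. For exact safety filters, they lie on the boundary of the safe set and involve only the active constraints [6], [7]. In contrast, every barrier term acts everywhere, so distant obstacles can cooperate to hold the vehicle in open space. This raises the question studied here: *how many deadlocks can the barrier approximation create, and how large must $c$ be to remove them?*

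CBFs have been related to artificial potentials in [8], [9]. For navigation potentials, a sufficiently large layout-dependent parameter removes all spurious minima [10]–[12], but these results do not count the minima below that value. The closest counting result comes from astrophysics. Khavinson and Neumann [13] proved that a lens with $p\ge2$ point masses forms at most $5p-5$ images, and it is shown below that these images are the equilibria for planar point obstacles. Their proof uses complex dynamics and covers neither positive radii nor higher dimensions. In the related problem of Maxwell on point charges, the general bound of [14] grows at least exponentially with $p$.

The contributions of this paper are the following.

1. Both laws of [1] are shown to converge to critical points of one explicit potential, whose Hessian also determines the rate of attraction.
2. The equilibria with a prescribed rate of attraction are counted in every dimension, uniformly in $c$ and in the gaps. The bound is linear in $p$ for equal radii and nearly linear for arbitrary radii.
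3. Layouts with superlinearly many stable equilibria are constructed in every dimension $n\ge3$. Hence the linear lens bound does not extend beyond the plane.
4. For equal radii and under clearance conditions, the worst-case value of $c$ needed to remove deadlocks is shown to have order $p^{1-1/n}$.

Several tools are borrowed. Counting robust features by polynomial approximation and Bézout's theorem goes back to Yomdin [15]; see also [16]. The expansions follow the fast multipole method [17], and the covering uses the farthest-point ordering [18]. Orthogonal circles are Lenz's configuration from discrete geometry [19], and a line through a circle is a classical source of large Voronoi diagrams.

*Notations.* The Euclidean norm is $\|\cdot\|$, the identity matrix is $\mathbf I$, and $\succeq$ is the semidefinite order. The letter $C$ denotes a positive constant that depends only on $n$ and may change between occurrences.

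## II. Problem Formulation

### A. Obstacle Avoidance by the CBF Method

Consider Example 1 of [1] in dimension $n\ge2$. The system is $\dot x=v$, the target is $x_d$, and the nominal input is $v_d=-k_d(x-x_d)$ with $k_d>0$. Obstacle $i\in\{1,\dots,p\}$ is the closed ball with center $x_i$ and radius $r_i$. Let

$$\rho_i=\|x-x_i\|,\qquad h_i=\rho_i-r_i,\qquad e_i=(x-x_i)/\rho_i,$$

and let $\mathcal F=\{x: h_i(x)>0\text{ for all }i\}$.

**Assumption 2.1 (Layout).** The radii are positive, the obstacles are pairwise disjoint, and $x_d\in\mathcal F$.

For a gain $\alpha>0$, the CBF-QP minimizes $\|v-v_d\|^2$ subject to $s_i\triangleq e_i^{\mathrm T}v+\alpha h_i\ge0$ for all $i$.

**Remark 1.** The exact filter has no asymptotically stable equilibrium other than $x_d$. It projects $v_d$ onto a convex set containing $0$, so $v_d^{\mathrm T}v\ge\|v\|^2$ and $\|x-x_d\|$ never increases. An asymptotically stable equilibrium must therefore minimize $\|x-x_d\|$ locally in $\overline{\mathcal F}$. On an obstacle surface, the only candidate is the point nearest to $x_d$, and there the direction to $x_d$ is free.

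### B. Barrier Approximation and Rest Points

For a constant $c>0$, define

$$f_u(v,x)=\|v-v_d\|^2-\frac1c\sum_{i=1}^p\log s_i$$

on $\mathcal D=\{(x,v):x\in\mathcal F,\ s_i>0\text{ for all }i\}$. Write $\sigma=\nabla_vf_u$ and $H=\nabla_{vv}f_u\succeq2\mathbf I$. For a learning rate $\gamma>0$, the gradient and Newton laws of [1] are

$$\dot v=-\gamma\sigma-H^{-1}(\nabla_{vx}f_u)v,\tag{1}$$

$$\dot v=-H^{-1}\big(\gamma\sigma+(\nabla_{vx}f_u)v\big).\tag{2}$$

**Definition 2.1 (Rest Point).** A point $x\in\mathcal F$ is a *rest point* if $(x,0)$ is a locally exponentially stable equilibrium of the closed loop.

The intended behavior is a single rest point near $x_d$. Any further rest point is a deadlock caused by the approximation.

## III. Main Results

### A. The Potential of the Closed Loop

All proofs are deferred to the appendices. Let $\beta=2k_d\alpha c$ and

$$U(x)=\frac\beta2\|x-x_d\|^2-\sum_{i=1}^p\log h_i(x).\tag{3}$$

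Differentiation gives

$$\nabla^2U=D-\sum_i\frac{\mathbf I-e_ie_i^{\mathrm T}}{h_i\rho_i},\qquad D\triangleq\beta\mathbf I+\sum_i\frac{e_ie_i^{\mathrm T}}{h_i^2}.\tag{4}$$

The *margin* $\lambda(x)\le1$ is the largest $\lambda$ such that $\nabla^2U(x)\succeq\lambda D(x)$.

**Theorem 3.1.** *Under Assumption 2.1, the following hold for both (1) and (2).*

1. *Every solution starting in $\mathcal D$ stays in $\mathcal D$ for all time and converges to some $(x^*,0)$ with $\nabla U(x^*)=0$. For almost every initial condition in $\mathcal D$, also $\nabla^2U(x^*)\succeq0$.*
2. *The rest points are exactly the nondegenerate local minima of $U$.*
3. *At a rest point $x$, the linearization has $n$ eigenvalues at most $-\gamma$, which belong to $\sigma$, and $n$ further negative eigenvalues. The slowest of the latter has modulus between $\lambda(x)\min\{k_d,\alpha\}$ and $\lambda(x)\max\{k_d,\alpha\}$.*

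Thus the margin is a normalized rate of attraction. Let $\mathcal N$ be the number of rest points, and let $\mathcal N(\lambda)$ be the number with margin at least $\lambda$.

**Remark 2 (Gravitational Lensing).** Take $n=2$ and $r_i=0$, and identify the plane with $\mathbb C$. Then $\nabla U=0$ reads

$$\beta(\bar x-\bar x_d)=\sum_i\frac1{x-x_i}.$$

This is the lens equation, with the target as the light source. It has at most $5p-5$ solutions for $p\ge2$ [13].

### B. Number of Deadlocks

For positive radii, treating every $\rho_i$ as an unknown in Bézout's theorem gives only $\mathcal N\le2^p(2p+1)^n$. The main result replaces this by a nearly linear bound once the rate is taken into account.

**Theorem 3.2.** *Let Assumption 2.1 hold and put $\chi=\min\{p,r_{\max}/r_{\min}\}$. For all $k_d,\alpha,c>0$ and $\lambda\in(0,1]$,*

$$\mathcal N(\lambda)\le C\,p\,\log^n\frac{2\chi}{\lambda}.\tag{5}$$

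For the equal radii used in [1], $\chi=1$. The $m$th largest margin is then at most $2\exp(-(m/Cp)^{1/n})$, so rest points in large excess of $p$ attract very slowly. The next theorem shows that such an excess does occur.

**Theorem 3.3.** *Let $k_d,\alpha,c>0$ be arbitrary, and let $p$ be sufficiently large in terms of $n$. Each of the following is achieved by $p$ balls with a common, sufficiently small radius that satisfy Assumption 2.1.*

1. *For $2\le n\le5$, $\mathcal N(0.07)\ge\lfloor p/(n+1)\rfloor$.*
2. *For even $n\ge4$, $\mathcal N(e^{-Cp})\ge p^{n/2}/C$.*
3. *For odd $n\ge3$, $\mathcal N\ge p^{n/2-1/6}/C$. If some constraints may use a second, suitably chosen gain in place of $\alpha$, this improves to $\mathcal N\ge p^{(n+1)/2}/C$.*

**Remark 3 (Sharpness).** By part 1, for equal radii, $n\le5$, and fixed $\lambda\le0.07$, the worst case of $\mathcal N(\lambda)$ has order exactly $p$. By part 2, for even $n\ge4$ the exponent of the logarithm in (5) cannot be lowered below $n/2-1$. The best exponent is not determined here. In three dimensions, part 3 gives order $p^{4/3}$ with one gain and order $p^2$ with two.

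### C. Choosing the Barrier Parameter

Keeping the cost bound $p/c$ fixed requires $c$ proportional to $p$. A smaller order suffices to exclude deadlocks.

**Theorem 3.4.** *Consider layouts satisfying Assumption 2.1 with a common radius $r$ and $h_i(x_d)\ge r$ for all $i$. If $n=2$, require also that the gaps between obstacles are at least $r$.*

1. *If $k_d\alpha c\,r^2\ge300\,p^{1-1/n}$, every such layout has exactly one rest point. It lies within $r/4$ of $x_d$ and attracts almost every initial condition in $\mathcal D$.*
2. *If $p\ge n+1$ and $k_d\alpha c\,r^2\le p^{1-1/n}/C$, some such layout has at least two rest points, one of them farther than $r$ from $x_d$.*

For $n\ge3$, part 1 holds however narrow the gaps are.

## IV. Examples

The following layouts establish Theorem 3.3. They are verified analytically in Appendix A. Dilating a layout by $s$ and dividing $\beta$ by $s^2$ preserves rest points and margins, so each example may use any convenient $\beta$.

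*Example 1 (Cages, $2\le n\le5$).* Place $n+1$ balls of radius $0.77\varepsilon$ at the vertices of a regular simplex of circumradius $\varepsilon$. Center copies of this cage at $\lfloor p/(n+1)\rfloor$ distinct points other than $x_d$. For small $\varepsilon$, each cage holds a rest point.

*Example 2 (Rings, $n=2j\ge4$).* Split $\mathbb R^n$ into $j$ orthogonal planes through $x_d=0$. In each plane, place $N$ small balls at the vertices of a regular polygon centered at $0$. A torus of minima of the averaged potential breaks into $N^j$ rest points.

*Example 3 (Rings and a Line, $n=2j+1$).* Use $j$ such rings and put $2N$ equally spaced small balls on the remaining axis. The ring radius is chosen so that the rings cancel the pull of the target along the axis to first order. The balls on the axis then create a row of wells around it, and the rings split each well into $N^j$ parts.

## V. Conclusion

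For an integrator among disjoint balls, the interior point approximation makes a filter without stable deadlocks behave like a potential field. The number of its rest points can grow superlinearly with $p$ from dimension three on. The number that attract at a given rate is at most linear for equal radii and nearly linear in general. Under the clearance conditions of Theorem 3.4, a barrier parameter of order $p^{1-1/n}$ is necessary in the worst case, and sufficient, to leave only one.

The results concern continuous dynamics with exact prediction and constant $c$. It is not settled here whether $\mathcal N$ itself is bounded by a polynomial in $p$. The examples suggest $p^{\lceil n/2\rceil}$, and even the planar case with positive radii deserves further study.

## Appendix A. Verification of the Examples

Set $U=+\infty$ on the obstacles. A *well* of a function is a bounded open set $O$ such that the minimum over $\overline O$ is strictly smaller than the minimum over $\partial O$.

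**Lemma A.1.** *Suppose that $U$ has $M$ disjoint wells for a layout with a common radius, possibly zero. Make the radius positive and small if it is zero, and add any given number of sufficiently distant obstacles. After an arbitrarily small shift of $x_d$, each of the wells contains a rest point.*

*Proof.* The function $e^{-U}$ is jointly continuous in $x$, the radius, and $x_d$. On a bounded set, a distant obstacle adds an almost constant function to $U$. Hence the wells persist. Shifting $x_d$ adds an affine function to $U$, so by Sard's theorem all critical points are nondegenerate for almost every $x_d$. Each well contains a local minimum, and Theorem 3.1 applies. ∎

### A. Example 1

The centers in a cage are $\varepsilon\sqrt{2(n+1)/n}>1.54\varepsilon$ apart, so the balls are disjoint. Put any remaining balls at other fixed points.

Let $y$ be the center of a cage. As $\varepsilon\to0$, the function $\xi\mapsto U(y+\varepsilon\xi)-U(y)$ converges in $C^2$ near $0$ to the barrier sum of the unit cage. At the center of that cage,

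$$\rho_i=1,\qquad h_i=0.23,\qquad \sum_ie_i=0,\qquad\sum_ie_ie_i^{\mathrm T}=\tfrac{n+1}{n}\mathbf I.$$

By (4), the center is a nondegenerate minimum of the limit. The implicit function theorem gives a rest point whose margin tends to $1-0.23(n-1)\ge0.08$.

### B. The Potential of a Ring

Let $(q_l,\phi_l)$ be polar coordinates in the $l$th plane, and put $t_l=q_l^2$ and $w=\|x\|^2$. Consider $N$ point obstacles in that plane at radius $R$ and angles $2\pi m/N$. Define

$$A_l^2=\tfrac12\Big(w+R^2+\sqrt{(w+R^2)^2-4R^2t_l}\Big),\qquad\theta_l=Rq_l/A_l^2\in[0,1].$$

Since $A_l^2(1+\theta_l^2)=w+R^2$, the distance from $x$ to the $m$th obstacle is $A_l|1-\theta_le^{\mathrm i(\phi_l-2\pi m/N)}|$. Taking the product over $m$, the ring contributes

$$-N\log A_l-\log\big|1-\theta_l^Ne^{\mathrm iN\phi_l}\big|\tag{6}$$

to $U$. For $q_l>0$, this is minimal in $\phi_l$ exactly when $e^{\mathrm iN\phi_l}=-1$. Moreover, at fixed $w$ and for $\theta_l<1$,

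$$\frac{\partial^2(-\log A_l)}{\partial t_l^2}\ge-\frac1{2A_l^2}\frac{\partial^2(A_l^2)}{\partial t_l^2}\ge\frac{R^4}{(w+R^2)^4}.\tag{7}$$

### C. Example 2

Start with point obstacles, $N=\lfloor p/j\rfloor$, $R=1$, and $\beta=bN$ with $0<b<1/8$. Let

$$Q(t_1,\dots,t_j)=\frac b2w-\sum_l\log A_l,\qquad w=\sum_lt_l.$$

On the diagonal $t_l=w/j$, this function is smooth because $j\ge2$. It vanishes at $w=0$. Since $(1+w)/2\le A_l^2\le1+w$, it is negative at $w=7$ and tends to infinity with $w$. It therefore has a minimum along the diagonal at some $w^*>0$. By Sard's theorem, $b$ can be fixed, depending only on $j$, so that this minimum is nondegenerate.

By permutation symmetry, this point is critical for $Q$, and the Hessian preserves the diagonal direction and its orthogonal complement. On the complement it is positive definite by (7). Hence the point is a nondegenerate minimum of $Q$, at which $0<\theta_l<1$.

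On the set where every $\phi_l=\pi/N$, (6) shows that $U/N\to Q$ in $C^2$ near this point. For large $N$, the restriction of $U$ to this set thus has a nearby critical point with Hessian at least $N\mathbf I/C$. The angular first derivatives vanish on this set, as do the mixed second derivatives involving an angle, and

$$\partial_{\phi_l}^2U=\frac{N^2\theta_l^N}{(1+\theta_l^N)^2}\ge e^{-CN}.$$

The point stays away from the rings, so $D\preceq CN\mathbf I$ and the margin is at least $e^{-CN}$. Rotations by multiples of $2\pi/N$ give $N^j$ such points. By the implicit function theorem, they persist with at least half their margins when the radius is made slightly positive and the remaining balls are placed far away.

### D. Example 3

Give the ring constraints the gain $\alpha/\omega$, where $\omega=1$ or $\omega=N^2$. This multiplies their terms in (3) by $\omega$, and part 2 of Theorem 3.1 remains valid (see Appendix B-A).

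Start with point obstacles, $N=\lfloor p/(j+2)\rfloor$, $\beta=j$, and $R^2=\omega N$. Let $z$ be the axial coordinate, and put the axial obstacles at $z=\pm\frac12,\dots,\pm(N-\frac12)$. Write $q^2=\sum_lt_l$ and $\zeta=z+\mathrm iq$.

Expansion at the origin gives

$$\log A_l=\log R+\frac{w-t_l}{2R^2}+\psi_l(x/R),$$

where $\psi_l$ is a fixed analytic function vanishing to order four. Therefore

$$\frac j2w-R^2\sum_l\log A_l=\text{const}+\frac{q^2}2+E_1,$$

with $\|\nabla E_1\|\le C\|x\|^3/R^2$ for $\|x\|\le R/C$. By the product formula for the cosine, the axial obstacles contribute $\text{const}-\log|\cos\pi\zeta|+E_2$, where

$$E_2=\sum_{m>N}\log\Big|1-\frac{\zeta^2}{(m-1/2)^2}\Big|.$$

As a function of $\zeta$, $E_2$ has gradient at most $C|\zeta|/N$ for $|\zeta|\le N/2$. The leading part of $U$ is thus

$$U_0(z,q)=\frac{q^2}2-\frac12\log(\cos^2\pi z+\sinh^2\pi q).$$

For an integer $m$, let $O_m=\{x:|z-m|<\frac12,\ 1<q<5\}$. At fixed $q$, the function $U_0$ is minimal on $\overline O_m$ only at $z=m$, where it equals $q^2/2-\log\cosh\pi q$. This value exceeds $-3.3$ at $q=1$ and $q=5$, and it is below $-4.2$ at $q=\pi$. Hence $O_m$ is a well of $U_0$, and its depth does not depend on $m$.

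Fix a small $\eta>0$, let $0\le m\le\eta R^{2/3}$, and let $N$ be large. Since $R^{2/3}\le N$, the oscillation of $E_1+E_2$ on $\overline O_m$ is at most $C\eta$. On this set $\theta_l\le10/R$, so the angular terms in (6), multiplied by $\omega$, are $o(R^{-2})$. For $\eta$ small in terms of $n$, every minimizer of $U$ over $\overline O_m$ therefore lies in $O_m$.

Every such minimizer has all $q_l>0$. This is clear for $j=1$. If $j\ge2$ and some $t_l=0$, replace all the $t_l$ by their mean. This leaves $z$, $q$, and $w$ unchanged. By (7) and $q\ge1$, it lowers $-R^2\sum_l\log A_l$ by at least $R^{-2}/C$, which outweighs the angular terms.

It follows from (6) that all minimizers satisfy $e^{\mathrm iN\phi_l}=-1$ for every $l$. Cutting $O_m$ along the sets $q_l=0$ and $\phi_l\in(2\pi/N)\mathbb Z$ gives $N^j$ congruent sectors. Each contains a minimizer and has none on its boundary, so each is a well. Lemma A.1 now yields at least $\eta R^{2/3}N^j$ rest points. This is $\eta N^{j+1/3}$ for $\omega=1$ and $\eta N^{j+1}$ for $\omega=N^2$.

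## Appendix B. Proofs of Main Results

### A. Proof of Theorem 3.1

Fix $x\in\mathcal F$. The polyhedron $\{v:s_i>0\text{ for all }i\}$ contains $0$, and $f_u$ is strongly convex on it and diverges at its boundary. Hence $v\mapsto\sigma$ is a bijection onto $\mathbb R^n$, and $(x,\sigma)\in\mathcal F\times\mathbb R^n$ are analytic coordinates on $\mathcal D$. Laws (1) and (2) become $\dot\sigma=-\gamma H\sigma$ and $\dot\sigma=-\gamma\sigma$.

The identity $\alpha/s_i=1/h_i-e_i^{\mathrm T}v/(h_is_i)$ gives

$$\alpha c\,\sigma=\nabla U+Gv,\qquad G=2\alpha c\,\mathbf I+\sum_i\frac{e_ie_i^{\mathrm T}}{h_is_i}.\tag{8}$$

Therefore $V=U/(\alpha c)+\|\sigma\|^2/\gamma$ satisfies

$$\dot V\le\sigma^{\mathrm T}v-2\|v\|^2-2\|\sigma\|^2\le-\|v\|^2-\|\sigma\|^2.\tag{9}$$

The sublevel sets of $V$ are compact in $\mathcal F\times\mathbb R^n$, so solutions exist for all time and remain in $\mathcal D$.

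Convergence follows by Łojasiewicz's argument [20]. On a sublevel set, both $\|\nabla V\|$ and $\|(\dot x,\dot\sigma)\|$ are bounded by a multiple of $\|v\|+\|\sigma\|$. Let $V_\infty$ be the limit of $V$ along a nonconstant solution. Near an accumulation point, analyticity gives $(V-V_\infty)^\kappa\le K\|\nabla V\|$ for some $\kappa<1$ and $K>0$. By (9), the speed there is at most a multiple of $-\frac{d}{dt}(V-V_\infty)^{1-\kappa}$. The solution thus eventually stays near that point and has finite length. Its limit is an equilibrium, so $v=\sigma=0$ there, and $\nabla U=0$ by (8).

At an equilibrium, the Jacobian in $(x,\sigma)$ is block triangular. Its diagonal blocks are $-G^{-1}\nabla^2U$ and either $-\gamma H$ or $-\gamma\mathbf I$. At $v=0$,

$$D/\max\{k_d,\alpha\}\preceq G\preceq D/\min\{k_d,\alpha\}.$$

Parts 2 and 3 follow from the Rayleigh quotient of $\nabla^2U$ with respect to $G$.

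If $\nabla^2U$ has a negative eigenvalue, the Jacobian has a positive one. By the center-stable manifold theorem [21, Thm. III.7], the solutions that remain in a small neighborhood of this equilibrium lie in a submanifold of positive codimension. Countably many such neighborhoods cover all these equilibria. Preimages of null sets under the flow at integer times are null, which completes part 1.

Finally, suppose that constraint $i$ uses the gain $\alpha/\omega_i$. Then (8) holds with the $i$th terms of $U$ and $G$ multiplied by $\omega_i$, and the proof of part 2 is unchanged. ∎

### B. Proof of Theorem 3.2

Each rest point is first surrounded by a well of known depth. The free space is then divided among $Cp$ charts, on each of which $U$ is approximated, to better than that depth, by a function with few critical points.

Let $X$ be the set of centers, and define

$$\ell(x)=\min_i\rho_i(x),\qquad\nu(x)=\sum_i\min\Big\{1,\frac{\ell(x)}{h_i(x)}\Big\}^{n+1}.$$

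At a point where $h_i>0$, measure a displacement $\xi$ by

$$a_i(\xi)=\Big(\frac{(e_i^{\mathrm T}\xi)^2}{h_i^2}+\frac{\|\xi\|^2}{h_i\rho_i}\Big)^{1/2},\qquad\frac{\|\xi\|}{\rho_i}\le a_i(\xi)\le\frac{\sqrt2\,\|\xi\|}{h_i}.\tag{10}$$

**Lemma B.1 (Expansion).** *Let $h_i(x)>0$. For $k\ge1$, the term of degree $k$ in the Taylor series of $\xi\mapsto\log h_i(x+\xi)$ has modulus at most $(5a_i(\xi))^k$. If $5a_i(\xi)<1$, then $h_i(x+\xi)>0$ and the series converges to the function.*

*Proof.* Write $\rho_i(x+t\xi)=\rho_i\sqrt{1+u}$, where $u=2t\,e_i^{\mathrm T}\xi/\rho_i+t^2\|\xi\|^2/\rho_i^2$. For complex $t$ with $|t|a_i\le1/5$, one has $|u|\le0.44\,h_i/\rho_i$. Since $|\sqrt{1+u}-1|\le|u|$, the ratio $h_i(x+t\xi)/h_i(x)$ stays within $0.44$ of $1$. Its logarithm is holomorphic in $t$ and bounded by $1$. Cauchy's estimates give the claim. ∎

**Lemma B.2 (Wells).** *The rest points $x$ with margin at least $\lambda$ lie in pairwise disjoint open sets $O_x$. The closure of $O_x$ is contained in $\mathcal F$ and lies within distance $\ell(x)/6000$ of $x$. On $\partial O_x$, $U=U(x)+\delta_x$, where*

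$$\delta_x\ge\frac{\lambda^3\nu(x)}{C\chi^n}.\tag{11}$$

*Proof.* By (4), $\nabla^2U(x)\succeq0$, and $h_i\le\rho_i$, one has $\sum_i(h_i\rho_i)^{-1}\mathbf I\preceq2D$. Hence

$$\sum_ia_i(\xi)^2\le3\,\xi^{\mathrm T}D\xi.$$

Let $K_x=\{x+\xi:\max_ia_i(\xi)\le\lambda/6000\}$. This convex set lies in $\mathcal F$ by Lemma B.1, and within $\ell(x)/6000$ of $x$ by (10). Since $\sum_{k\ge3}ks^k\le8s^3$ for $0\le s\le1/2$, Lemma B.1 gives, on $K_x$,

$$\xi^{\mathrm T}\nabla U(x+\xi)\ge\lambda\,\xi^{\mathrm T}D\xi-1000\sum_ia_i(\xi)^3\ge\frac\lambda2\,\xi^{\mathrm T}D\xi.$$

Thus $x$ is the only critical point in $K_x$. Integration along rays yields

$$U(x+\xi)-U(x)\ge\frac\lambda{12}\sum_ia_i(\xi)^2.\tag{12}$$

Put $\delta_x=\min_{\partial K_x}U-U(x)$, and let $O_x\subset K_x$ be the component of $\{U<U(x)+\delta_x\}$ that contains $x$. Components of sublevel sets are nested or disjoint. Each $O_x$ contains only one critical point, so these sets are disjoint.

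It remains to prove (11). If $\ell(x)\ge2r_{\max}$, then $h_i\ge\rho_i/2$ for all $i$. By (10), $\max_ia_i^2\le8\|\xi\|^2/\ell^2$, and

$$\sum_ia_i^2\ge\|\xi\|^2\sum_i\rho_i^{-2}\ge\frac{\|\xi\|^2}{4\ell^2}\,\nu\ge\frac{\nu}{32}\max_ia_i^2.$$

Then (12) gives $\delta_x\ge\lambda^3\nu/C$.

If $\ell(x)<2r_{\max}$, (12) still gives $\delta_x\ge\lambda^3/C$. By a volume comparison, for $k\ge0$ at most $(3\cdot2^kr_{\max}/r_{\min})^n$ obstacles satisfy $h_i\le2^kr_{\max}$. Summing over dyadic ranges of $h_i$,

$$\nu\le C\Big(\frac{r_{\max}}{r_{\min}}\Big)^n\sum_{k\ge0}2^{kn}2^{-k(n+1)}.$$

Also $\nu\le p$. Hence $\nu\le C\chi^n$, and (11) follows. ∎

A *chart* is a pair $(y,S)$, where $y\in\mathbb R^n$ and $S\subseteq X$ is either empty or contains $y$. Put $R=\operatorname{dist}(y,X\setminus S)$, with $R=\infty$ if $S=X$, and $\operatorname{diam}\emptyset=0$. The chart *serves* $x$ if every $z$ with $\|z-x\|\le\ell(x)/6000$ satisfies

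$$30\operatorname{diam}S\le\|z-y\|\le\min\{R/30,\ 2\ell(x)\}.\tag{13}$$

**Lemma B.3 (Covering).** *There is a family of at most $Cp$ charts such that every $x\in\mathcal F$ is served by one of them.*

*Proof.* Write $\ell=\ell(x)$, and let $x_i$ be a center nearest to $x$.

*Case 1: no center has its distance from $x_i$ in $(\ell/200,200\ell)$.* Let $S$ consist of the centers within $\ell/200$ of $x_i$. Then $\operatorname{diam}S\le\ell/100$ and $\operatorname{dist}(S,X\setminus S)\ge199\ell$.

Call a nonempty set of centers *isolated* if its diameter is less than its distance to the other centers. Two isolated sets $S,S'$ are nested or disjoint. Otherwise, points $a\in S\cap S'$, $b\in S\setminus S'$, and $b'\in S'\setminus S$ would satisfy $\|a-b\|<\|a-b'\|<\|a-b\|$. Hence there are fewer than $2p$ isolated sets. Fix a point $y_S$ in each. For the set $S$ above, $\ell\le\|x-y_S\|\le1.01\ell$, so $(y_S,S)$ serves $x$.

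*Case 2: some center $x_k$ has $\Delta=\|x_k-x_i\|\in(\ell/200,200\ell)$.* Order the centers once and for all so that each is as far as possible from its predecessors. Let $\tau_l$ be the distance from $x_l$ to its predecessors, with $\tau_1=\infty$. This sequence is nonincreasing, and for every $t>0$ each center is within $t$ of $\{x_l:\tau_l\ge t\}$.

Apply this with $t=\Delta/4$ to $x_i$ and $x_k$. It gives two distinct centers at most $3\Delta/2$ apart. The later one, $x_l$, satisfies $\Delta/4\le\tau_l\le3\Delta/2$. Therefore $x$ belongs to

$$E_l=\{x':\ell(x')\ge\tau_l/300,\ \|x'-x_l\|\le805\,\tau_l\}.$$

Each $E_l$, $l\ge2$, has a $(\tau_l/30000)$-net with at most $C$ points. The net point $y$ nearest to $x$ satisfies $\|x-y\|\le\ell/100$ and $\operatorname{dist}(y,X)\ge0.99\ell$. Hence $(y,\emptyset)$ serves $x$. ∎

*Proof of Theorem 3.2.* Fix a chart $(y,S)$ and an integer $L\ge n$. A function $\widetilde U$ is built from $U$ by treating the obstacles in three groups. The errors are estimated at a point $z\in\overline O_x$, where $x$ is a rest point with margin at least $\lambda$ that is served by the chart.

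*Large obstacles: $x_i\notin S$ and $h_i(y)<R/2$.* Such an obstacle has radius greater than $R/2$. It contains a ball of radius $R/2$ that lies within distance $3R/2$ of $y$. By disjointness, there are at most $3^n$ of them. Their terms are kept unchanged.

*Outer obstacles: $x_i\notin S$ and $h_i(y)\ge R/2$.* Replace $\log h_i$ by its Taylor polynomial of degree $L$ at $y$. With $a_i$ evaluated at the base point $y$, (10) and (13) give

$$5a_i(z-y)\le\frac{5\sqrt2\,\|z-y\|}{h_i(y)}\le\min\Big\{\frac12,\ \frac{30\,\ell(x)}{h_i(x)}\Big\},$$

where $h_i(x)\le2h_i(y)$ has been used. By Lemma B.1, the error is at most

$$2(5a_i)^{L+1}\le C2^{-L}\min\{1,\ell(x)/h_i(x)\}^{n+1}.$$

*Inner obstacles: $x_i\in S$.* If $S$ has one element, keep its term unchanged. Otherwise, put $b_i=x_i-y$ and $\rho_0=\|z-y\|$. Disjointness gives $r_i\le\operatorname{diam}S$, so both $r_i$ and $\|b_i\|$ are at most $\rho_0/30$. Now $\log h_i(z)=\log\rho_0+g_i(1)$, where

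$$g_i(t)=\log\left(\sqrt{1-\frac{2t\,b_i^{\mathrm T}(z-y)}{\rho_0^2}+\frac{t^2\|b_i\|^2}{\rho_0^2}}-\frac{tr_i}{\rho_0}\right).$$

This function is holomorphic and bounded by $1$ for $|t|\le2$. Truncating its series in $t$ at degree $L$ changes $g_i(1)$ by at most $2^{-L}$. The truncation is a polynomial of degree at most $L$ in $(z-y)/\rho_0^2$ and $1/\rho_0$. Each inner obstacle has $h_i(x)\le3\ell(x)$, so it contributes at least $3^{-n-1}$ to $\nu(x)$.

Adding the errors gives $|U-\widetilde U|\le C2^{-L}\nu(x)$ on $\overline O_x$. By (11), a single choice

$$L\le C\log(2\chi/\lambda)$$

makes this at most $\delta_x/3$ for all the rest points under consideration. Their sets $O_x$ are then disjoint wells of $\widetilde U$. Take any finite number of them. By Sard's theorem, a small linear function can be added to $\widetilde U$ so that they remain wells and all critical points in $\mathcal F$ are nondegenerate. Each well contains such a critical point.

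To count these points, introduce as unknowns the distances $\rho_i$ of the unchanged terms, and $\rho_0$ if it occurs. There are at most $3^n+1$ of them, each tied to $z$ by one quadratic equation. Multiply the equations $\nabla\widetilde U=0$ by $\rho_i(\rho_i-r_i)$ for every unchanged term, and by $\rho_0^{2L+2}$ if $\rho_0$ occurs. This gives $n$ polynomial equations of degree at most $CL$.

The new unknowns and the multipliers are positive on $\mathcal F$, so every nondegenerate critical point gives a nonsingular solution of this square system. By Bézout's inequality, the number of nonsingular solutions is at most the product of the degrees, which is at most $2^{3^n+1}(CL)^n$. Summing over the charts of Lemma B.3 proves (5). ∎

### C. Proof of Theorem 3.3

Parts 1, 2, and 3 are established by Examples 1, 2, and 3, verified in Appendix A, after a dilation to the prescribed $\beta$. ∎

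### D. Proof of Theorem 3.4

By dilation, take $r=1$.

*Part 1.* Take $x_d=0$ and put $\Sigma=30p^{1-1/n}$. The hypothesis gives $\beta\ge20\Sigma\ge600$. Let $x$ be a critical point with $\nabla^2U(x)\succeq0$, and order the obstacles so that $h_1\le h_2\le\cdots$. Let $J$ consist of the indices $i\le2$ if $n\ge3$, and of $i=1$ if $n=2$.

For $i\notin J$, one has $h_i\ge1/7$. In the plane this follows from the gap condition. For $n\ge3$ it follows from

$$12\le\sum_{i<k\le3}\|x_i-x_k\|^2\le3\sum_{i\le3}\rho_i^2\le9(h_3+1)^2.$$

A volume comparison gives $h_i+2\ge i^{1/n}$, so $h_i\ge i^{1/n}/15$ whenever $h_i\ge1/7$. Therefore

$$\sum_{i\notin J}h_i^{-1}\le\Sigma,\qquad\sum_{i\notin J}h_i^{-2}\le7\Sigma.\tag{14}$$

Test (4) on a unit vector orthogonal to all $e_i$ with $i\in J$. This gives

$$\sum_{i\in J}\frac1{h_i\rho_i}\le\beta+7\Sigma\le1.35\beta.$$

Since $\|x_i\|\ge1$, one also has $2\rho_ie_i^{\mathrm T}x=\|x\|^2+\rho_i^2-\|x_i\|^2\le\|x\|^2+2h_i\rho_i$. Multiplying $\nabla U=0$ by $x$ now yields

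$$\beta\|x\|^2=\sum_i\frac{e_i^{\mathrm T}x}{h_i}\le0.675\,\beta\|x\|^2+2+\Sigma\|x\|.$$

Thus $0.325\|x\|^2\le1/300+\|x\|/20$, which forces $\|x\|<1/4$.

On the ball $\|x\|\le1/4$, every $h_i\ge3/4$, so the first estimate in (14) holds for the full sum. By (4), $\nabla^2U\succeq(\beta-\Sigma)\mathbf I$ there. The global minimizer of $U$ is therefore nondegenerate and is the only critical point with a positive semidefinite Hessian. Theorem 3.1 completes part 1.

*Part 2.* Let $u_1,\dots,u_n$ be the coordinate vectors, and put $N=\lfloor(p-1)/n\rfloor\ge p/(2n)$ and $T=N/(3n\beta)$. Below, $o(\cdot)$ refers to $\beta p^{-(1-1/n)}\to0$, uniformly in $p$. In this limit $T/p^{1/n}\to\infty$.

Place one obstacle at the origin. For $l=1,\dots,n$, place $N$ obstacles on a cubic grid of mesh $3$ within distance $Cp^{1/n}$ of $lTu_l$. Let $B=-\sum\log h_i$, summed over these $nN$ obstacles, and choose

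$$x_d=\frac{\nabla B(0)}\beta=3n\sum_l\frac{u_l}l+o(1).$$

Then $x_d$ is bounded and $u_n^{\mathrm T}x_d\to3$. The gap condition holds, and the clearance condition at the target holds strictly.

Let $\varphi(s)=\beta s^2/2-\log(s-1)$. Its minimizer satisfies $s_0\le1+\beta^{-1/2}\le1+\sqrt{3nT}=o(T)$. The choice of $x_d$ cancels the linear term of $B$. Hence, for $1<\|x\|\le2s_0$, Taylor's formula gives

$$U(x)=\text{const}+\varphi(\|x\|)+\frac N{T^2}\left(\sum_l\frac{(u_l^{\mathrm T}x)^2-\|x\|^2/2}{l^2}+o(\|x\|^2)\right).$$

Consider the two half-balls $\{\|x\|<2s_0,\ \pm u_n^{\mathrm T}x>0\}$. At a free point of their flat boundary, $U(x)>U(\pm\|x\|u_n)$, because $(n-1)^{-2}>n^{-2}$. On their curved boundaries, $U(x)>U(\pm s_0u_n)$, because $\varphi(2s_0)-\varphi(s_0)\ge\beta s_0^2/2$ while $N/T^2=o(\beta)$.

Both half-balls are therefore wells. Lemma A.1 adds the remaining obstacles and gives a rest point in each. The one with $u_n^{\mathrm T}x<0$ is farther than $1$ from $x_d$. ∎

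## References

[1] S. Wang, S. Wen, Y. Yang, Y. Cao, K. Shi, and T. Huang, "Suboptimal safety-critical control for continuous systems using prediction-correction online optimization," arXiv:2203.15305, 2022.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge Univ. Press, 2004.

[5] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[6] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

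[7] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942, 2026.

[8] A. Singletary et al., "Comparative analysis of control barrier functions and artificial potential fields for obstacle avoidance," arXiv:2010.09819, 2020.

[9] M. Li and Z. Sun, "A comparative study of artificial potential fields and reciprocal control barrier function-based safety filters," arXiv:2403.15743, 2024.

[10] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[11] I. Filippidis and K. J. Kyriakopoulos, "Adjustable navigation functions for unknown sphere worlds," in *Proc. IEEE Conf. Decision and Control*, 2011.

[12] S. Paternain, D. E. Koditschek, and A. Ribeiro, "Navigation functions for convex potentials in a space with convex obstacles," arXiv:1605.00638, 2016.

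[13] D. Khavinson and G. Neumann, "On the number of zeros of certain rational harmonic functions," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[14] A. Gabrielov, D. Novikov, and B. Shapiro, "Mystery of point charges," *Proc. London Math. Soc.*, vol. 95, 2007.

[15] Y. Yomdin, "Global bounds for the Betti numbers of regular fibers of differentiable mappings," *Topology*, vol. 24, 1985.

[16] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević, "Coarse nodal count and topological persistence," arXiv:2206.06347, 2022.

[17] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[18] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theor. Comput. Sci.*, vol. 38, 1985.

[19] P. Erdős, "On sets of distances of $n$ points in Euclidean space," *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, vol. 5, 1960.

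[20] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[21] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
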